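\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\att}{\mathrm{attacker}}
\newcommand{\ev}{\mathrm{event}}
\newcommand{\mev}{\mathrm{m\text{-}event}}
\newcommand{\send}{\mathrm{send}}
\newcommand{\recv}{\mathrm{recv}}
\newcommand{\goal}{\mathrm{goal}}
\newcommand{\need}{\mathrm{need}}
\newcommand{\offer}{\mathrm{offer}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\kw}[1]{\mathit{#1}}
\newcommand{\out}[2]{\overline{#1}\langle #2\rangle}
\newcommand{\id}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sat}{\mathcal{S}}

\title{Horn Clauses without False Attacks\\ for Security Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

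\begin{document}
\maketitle
\sloppy

\begin{abstract}
The Horn clauses that ProVerif generates for a protocol can derive
attacks that the protocol does not have. We show that this imprecision
can be removed. The main change is to put into each session identifier
all the messages that the session receives, including future ones, and
to unify without the occurs check. For every process of Blanchet's
calculus of constructors and destructors, with unboundedly many
sessions, private channels and else branches, the resulting clauses
describe exactly the possible sequences of events and the knowledge of
the adversary. Resolution may fail to terminate, but its verdict is
exact for secrecy and for non-injective, non-nested correspondences.
We also study bounded look-ahead, for secrecy in processes with public
channels, inputs under replications, one-rule destructors and no else
branches. It gives a strict hierarchy of sound abstractions over finite
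terms. Level~0 is Blanchet's, every false attack at level $k$ involves
more than $k$ sessions, and each level is decidable when the protocol
is tagged.
\end{abstract}

\section{Introduction}

The verifier ProVerif translates a protocol into Horn clauses and
saturates them by resolution. Blanchet~\cite{B08} gives the translation
for secrecy and correspondences and proves that it misses no attack. A
derivation from the clauses may however be a false attack. The usual
explanation is that a clause can be reused at will, whereas a step of a
given session happens once~\cite{B05,B08,B22}. Typical victims are
protocols that keep a nonce secret for a while and then disclose it.

The precision of the clauses depends on how they encode fresh names. A
name is a function of a session identifier and of the messages received
before its creation. Creating it later gives it more arguments, which
can improve the analysis~\cite[Remark~2]{B08}. This only goes so far,
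since a name must be created before it is used. We ask what happens
when the arguments are freed from this constraint: \emph{how precise are
the clauses if a name is labeled with everything that its session will
ever receive?}

They become exact. A clause can still be used twice with different
inputs, but the two uses then carry different identifiers. They describe
two different sessions, which the replicated protocol can really run.
Since a session may receive its own nonce back, the labels can be
cyclic, so we work with rational trees. Our results are as follows.

\begin{itemize}
\item Every process of the calculus of~\cite{B08} has a computable
finite set of Horn clauses with the same sequences of events and the
same adversary knowledge (Theorem~\ref{th:exact}). So these clauses are
exact for secrecy and for all correspondences between events, including
injective and nested ones. For a private channel, the identifier also
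predicts the communication partner. Choices made outside all
replications are recorded in one extra argument of the predicates.

\item On saturated clauses, a test like that of~\cite[Theorem~4]{B08} is
necessary and sufficient for non-injective, non-nested correspondences
(Theorem~\ref{th:solve}).

\item Call a process \emph{plain} when its channels are public, its
inputs are under replications, its destructors have one rule each, and
it has no else branches or events. For secrecy in plain processes,
cutting the labels at depth $k$ gives sound clauses over finite terms
whose false attacks involve more than $k$ sessions
(Theorem~\ref{th:level}). Each level is decidable on plain tagged
protocols (Theorem~\ref{th:dec}). On these protocols, each level is
strictly more precise than the previous one, and there is a secure
plain protocol that no level proves (Theorem~\ref{th:strict}).
\end{itemize}

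These results have limits. Secrecy is undecidable~\cite{DLMS04}, so the
saturation of exact clauses cannot always terminate. For injective and
nested correspondences, we obtain an exact semantics but no complete
test on saturated clauses. We do not treat equational theories, or
correspondences whose premise is a message on a channel. The translation
has not been implemented.

\paragraph{Comparison with Other Papers on ProVerif}
The closest work is that of Cheval, Cortier, and Turuani~\cite{CCT18},
which led to the precise actions of ProVerif~\cite{BCC22}. They stamp
actions with fresh names and record them in events. Additional formulas
then say that one input receives only one message, or that a private
output is paired with only one input. We use the same uniqueness
properties. There, they are conditions on pairs of events, applied to
the hypotheses that resolution accumulates. To our knowledge, no
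exactness result is known for the resulting clauses, and the
survey~\cite{B22}, which covers precise actions, describes the method as
incomplete. Here, uniqueness follows from equality of terms. We need no
axiom and no auxiliary event, and we prove that every derivation can be
executed. StatVerif~\cite{ARR11} and set-membership
abstraction~\cite{M10} refine Horn clauses with state, but remain
over-approximations.

Blanchet and Podelski~\cite{BP05} prove termination for secrecy on tagged
protocols, and~\cite[Section~8.1]{B08} restates their conditions on
processes. This decides level~0 of our hierarchy. For the other levels
we use a finite fixpoint computation instead of resolution. Its
correctness proof replaces ill-typed subterms as Heather, Lowe, and
Schneider do~\cite{HLS00}, and gives one type to all long-term keys,
following an idea of~\cite{BP05}.

\paragraph{Related Work}
Horn clauses can simulate any computation, so the interest of an exact
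translation lies in its form. Earlier exact Horn models pass the
execution as an argument of the predicates, for unboundedly many
sessions~\cite{CC04} or for boundedly many~\cite{CCCK16}. Our treatment
of the unreplicated part of a process resembles theirs. For a plain
process, in contrast, our clauses need only the unary predicate $\att$
and the usual clauses for the computations of the adversary. Exact
analyses are also available outside Horn logic, by reasoning on whole
executions~\cite{MSCB13,KK14} or by restricting the
protocols~\cite{CCD15,DS20}.

Prophecy variables are due to Abadi and Lamport~\cite{AL91}.
RustHorn~\cite{MTK20} uses them to translate programs with mutable
references into Horn clauses. Logic programming over rational trees is
due to Colmerauer~\cite{C82}.

\paragraph{Outline}
Section~\ref{sec:calc} recalls the calculus, and Section~\ref{sec:idea}
presents the idea on an example. Section~\ref{sec:horn} defines the
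clauses and states their exactness. Section~\ref{sec:solve} deals with
resolution, and Section~\ref{sec:finite} with bounded look-ahead. The
longer proofs are in the appendices.

\section{The Process Calculus}\label{sec:calc}

\subsection{Syntax and Semantics}

We use the calculus of~\cite[Section~2]{B08}:
\begin{align*}
M,N ::={}& x \;\big|\; a \;\big|\; f(M_1,\dots,M_n)\\
P,Q ::={}& 0 \;\big|\; (P\mid Q) \;\big|\; {!P} \;\big|\; (\nu a)P
 \;\big|\; M(x).P \;\big|\; \out{M}{N}.P \;\big|\; \mathtt{event}(M).P\\
 &\big|\; \kw{let}\ x=g(M_1,\dots,M_n)\ \kw{in}\ P\ \kw{else}\ Q
\end{align*}
Constructors $f$ and destructors $g$ are public or private. A destructor
is defined by finitely many rules $g(N_1,\dots,N_n)\to N$ without names,
where each variable of $N$ occurs on the left. Conditionals are encoded
by the destructor $\kw{equal}(x,x)\to x$.

A configuration consists of a finite set $E$ of names and a multiset of
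closed processes. A parallel composition splits, a replication spawns a
copy, and a restriction picks a name outside $E$ and adds it to $E$. An
output and an input on the same channel reduce together. A destructor
application continues with any of its results, or with its else branch
if there is none. An event is executed and its process continues.

We fix a closed process $P_0$, a finite non-empty set $\Init$ of public
names, and a finite set $E_0$ that contains $\Init$ and the free names of
$P_0$ and of the property to prove. The bound names and variables of
$P_0$ are pairwise distinct and outside $E_0$. An \emph{adversary} is a
closed process $Q$ without events or private symbols whose free names
are in $\Init$. A \emph{trace} is a finite sequence of reductions from
$E_0,\{P_0,Q\}$ for some adversary $Q$. Its \emph{log} is the sequence of
the arguments of its events. It satisfies $\ev(M)$ when $M$ is in its
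log, and $\att(M)$ when $M$ is communicated on a channel of $\Init$.

A \emph{simple correspondence} has the form
\begin{equation}\label{eq:corr}
\alpha(M)\Rightarrow\bigvee_j\Bigl(\alpha(M_j)\rightsquigarrow
\bigwedge_l \ev(M_{jl})\Bigr),\qquad \alpha\in\{\ev,\att\}.
\end{equation}
It holds when, for every trace that satisfies some $\alpha(\sigma M)$,
there are $j$ and $\sigma'$ such that $\sigma'M_j=\sigma M$ and every
$\sigma'M_{jl}$ is in the log. A name $s\in E_0$ is \emph{secret} when no
trace satisfies $\att(s)$; this is the case of an empty disjunction.
Injective and nested correspondences are defined
in~\cite[Definitions~7 and~9]{B08}. We only use that they are conditions
on logs, invariant under injective renamings that fix $E_0$.

\subsection{Open Traces}

As usual, the adversary can be replaced with its knowledge $K$, a set of
terms. An \emph{open trace} starts from $E_0,\{P_0\}$ with $K=\Init$. It
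uses the reductions above and four other steps:
\begin{itemize}
\item (New) adds a name outside $E$ to $E$ and to $K$;
\item (Apply) adds to $K$ a result of a public function on elements of $K$;
\item (Listen) reduces $\out{M}{N}.P$ to $P$ and adds $N$ to $K$, if $M\in K$;
\item (Send) reduces $M(x).P$ to $P\{N/x\}$, if $M,N\in K$.
\end{itemize}

\begin{lemma}\label{lem:open}
Every trace has the same log as an open trace that has no direct
communication on a channel of $\Init$ and whose final $K$ contains each
$M$ for which the trace satisfies $\att(M)$. Every open trace has the
same log as a trace that satisfies $\att(M)$ for all $M$ in the final $K$.
\end{lemma}
\begin{proof}
Along a trace, we maintain that each process descending from $Q$ is a
subprocess of $Q$ whose free names and variables are replaced with
elements of $K$. The terms it uses can then be put in $K$ by (Apply), and
its steps are simulated by the four steps above or by none. A
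communication between honest processes on a channel of $\Init$ becomes
(Listen) followed by (Send). Conversely, let $Q$ perform the adversary
steps of the open trace in sequence, and then send each element of $K$
to a parallel input of its own on a channel of $\Init$.
\end{proof}

\section{From Past Inputs to Future Inputs}\label{sec:idea}

Let $\Init=\{c\}$, and let a hash function $h$ be the only constructor.
The following process commits to a nonce, accepts one guess, reveals the
nonce, and gives away $s$ if the guess was right:
\[
!\,(\nu n)\,\out{c}{h(n)}.\,c(x).\,\out{c}{n}.\,
\kw{if}\ x=n\ \kw{then}\ \out{c}{s}.
\]
The name $s$ is secret. With a session identifier $i$, the clauses
of~\cite{B08} are
\[
\att(h(n[i])),\qquad \att(x)\Rightarrow\att(n[i]),\qquad
\att(n[i])\Rightarrow\att(s[\,]).
\]
They derive $\att(s[\,])$, by giving session $i$ an arbitrary input in the
second clause and the input $n[i]$ in the third. The restriction cannot
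be moved below the input, because $n$ is used before it.

Let us replace the identifier $i$ with $\id{i,x}$. The clauses become
\begin{equation}\label{eq:ex}
\att(h(n[\id{i,x}])),\quad \att(x)\Rightarrow\att(n[\id{i,x}]),\quad
\att(p)\Rightarrow\att(s[\,]),
\end{equation}
where $p$ is the infinite tree such that $p=n[\id{i,p}]$. It is the nonce
of a session that is going to receive its own nonce. The second clause
yields $\att(p)$ only from $\att(p)$. Derivations are still finite, so
$\att(s[\,])$ is not derivable.

The cyclic clause cannot simply be discarded. If the first output were
$n$ instead of $h(n)$, there would be a real attack, and only that clause
would find it.

\section{From Processes to Horn Clauses}\label{sec:horn}

\subsection{Patterns and Plans}

A \emph{point} is a node of the syntax tree of $P_0$. Its \emph{scope} is
the nearest replication strictly above it, or the \emph{root scope} if
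there is none. The parent of a scope that is a replication is the scope
of that replication. An input or output is \emph{public} when its channel
is syntactically a name of $\Init$, and \emph{general} otherwise. Each
general point $u$ has a new \emph{partner variable} $z_u$.

The \emph{prophecy variables} of a scope $S$, listed as $X_S$, are the
partner variables of its points and the variables bound at its points by
inputs or by destructors with several rules.

A \emph{pattern} is a rational tree, that is, a finite or infinite tree
with finitely many distinct subtrees. It is built from variables,
constructors, symbols $a[\ldots]$ for names, a name symbol $b_0[\cdot]$
for the names of the adversary, symbols $u[\ldots]$ for points, brackets
$\id{\ldots}$, integers, and a constant $\adv$. Brackets are not
constructors, and no destructor looks inside a name. We use two standard
properties~\cite{C83}:
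\begin{itemize}
\item A finite system with one equation $y=p_y$ for each unknown $y$,
where the $p_y$ are finite and are not variables, has a unique solution,
which is rational.
\item Unifiability of rational trees is decidable, and unifiable trees
have a computable rational most general unifier.
\end{itemize}

A \emph{name pattern} is a closed pattern whose root is a name symbol.
There are countably many, so we take them as the names used in traces,
identifying $a\in E_0$ with $a[\,]$. Closed terms are then patterns. As
rules contain no names, a destructor has the same results on them in
both readings.

A plan fixes in advance the choices of a family of sessions. It need not
be executable.

\begin{definition}
A \emph{plan} is a set of \emph{sessions}, each with a scope. Exactly one
session has the root scope. Every other session has a parent session,
whose scope is the parent of its own. For each session $\lambda$ of scope
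$S$, the plan gives
\begin{itemize}
\item a closed pattern $\lambda(x)$ for each $x\in X_S$;
\item a name pattern $\lambda(a)$ with root $a$ for each $(\nu a)$ of scope $S$;
\item a closed pattern $\lambda(u)$ with root $u$ for each point $u$ of scope $S$.
\end{itemize}
We require $\lambda(a)\ne\lambda'(a)$ and $\lambda(u)\ne\lambda'(u)$ for
distinct sessions $\lambda,\lambda'$ of scope $S$.
\end{definition}

The pattern $o=\lambda(u)$ is called an \emph{action}. It determines
$\lambda$ and $u$. The \emph{path} to $o$ consists of the actions
$\lambda_v(v)$ for $v$ strictly above $u$, where $\lambda_v$ is the session
among $\lambda$ and its ancestors that has the scope of $v$. Going down
this path, we give names and prophecy variables their planned values. A
variable bound by a one-rule destructor gets the result of the rule.

The action $o$ is \emph{feasible} when each destructor application on the
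path can take the branch that leads to $u$. For the first branch, the
application must rewrite to the value of its variable. For the else
branch, no rule may apply. We write $\rho_o$ for the resulting
substitution, which also gives their planned values to the prophecy
variables of $u$.

\subsection{Generation of Horn Clauses}

The fact $\send(p,q,o,o')$ means that $o$ is ready to send $q$ to $o'$ on
channel $p$, and $\recv(p,q,o,o')$ that $o'$ is ready to receive it from
$o$. As in~\cite{B08}, an event appears as an $\ev$ fact in conclusions
and as an $\mev$ fact in hypotheses.

\subsubsection{Clauses for the Attacker}

We keep the clauses of~\cite{B08} for initial knowledge, new names, and
public functions:
\begin{align*}
&\att(a[\,])\quad\text{for }a\in\Init \tag{Init}\\
&\att(b_0[x])\tag{Rn}\\
&\textstyle\bigwedge_l\att(x_l)\Rightarrow\att(f(x_1,\dots,x_n))\tag{Rf}\\
&\textstyle\bigwedge_l\att(N_l)\Rightarrow\att(N)
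 \quad\text{for each rule }g(N_1,\dots,N_n)\to N\tag{Rg}
\end{align*}
The next three clauses matter only when $P_0$ has general points:
\begin{align*}
&\att(x)\wedge\att(y)\Rightarrow\send(x,y,\adv,z)\tag{Rs}\\
&\att(x)\Rightarrow\recv(x,y,z,\adv)\tag{Rr}\\
&\att(x)\wedge\send(x,y,z,\adv)\Rightarrow\att(y)\tag{Rl}
\end{align*}

\subsubsection{Clauses for the Protocol}

A feasible action $o$ at a point $u$ may \emph{offer} a fact when it is
reached, and may \emph{need} a fact in order to be passed. These facts
are given by the following table, with $\rho_o$ applied. Other points
have neither.
\[
\begin{array}{l|l|l}
\text{point }u&\offer(o)&\need(o)\\\hline
\text{public input }c(x)&&\att(x)\\
\text{public output }\out{c}{N}&\att(N)&\\
\text{general input }M(x)&\recv(M,x,z_u,o)&\send(M,x,z_u,o)\\
\text{general output }\out{M}{N}&\send(M,N,o,z_u)&\recv(M,N,o,z_u)\\
\mathtt{event}(M)&\ev(M,o)&\mev(M,o)
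\end{array}
\]
Let $H(o)$ be the conjunction of the needs of the actions on the path to
$o$. The \emph{clauses of a plan} are the attacker clauses and the closed
clauses $H(o)\Rightarrow\offer(o)$, for the feasible actions $o$ that have
an offer.

We now choose plans whose clauses have a finite description. An
\emph{identifier} for a scope $S$ with $X_S=x_1,\dots,x_n$ is a closed
pattern $\id{p_0,p_1,\dots,p_n}$. It gives $x_l$ the value $p_l$. For each
identifier $r$ of the root scope, we define a plan $\Pi_r$. Its root
session is the empty sequence and takes its values from $r$. If
$S_1,\dots,S_m$ are the replications from the outermost one down to $S_m$,
the sessions of scope $S_m$ are all sequences
$\lambda=\iota_1,\dots,\iota_m$ of identifiers for $S_1,\dots,S_m$. Such a
session takes its values from $\iota_m$, its parent is
$\iota_1,\dots,\iota_{m-1}$, and
\[
\lambda(a)=a[\iota_1,\dots,\iota_m],\qquad
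\lambda(u)=u[\iota_1,\dots,\iota_m].
\]

\begin{definition}
The set $\RR(P_0)$ consists of the attacker clauses and of the following
clauses, for each point $u$ that has an offer. Write
$H(o)\Rightarrow\offer(o)$ for $u$, using the identifier $\id{i_S,X_S}$ for
each scope $S$, where $i_S$ is a new variable, and leaving the variables
of $P_0$ as variables. Then consider each
$\kw{let}\ x=g(M_1,\dots,M_n)$ above $u$.
\begin{itemize}
\item If $u$ is in its else branch, add the \emph{constraint} that no rule
of $g$ applies to $M_1,\dots,M_n$.
\item Otherwise, choose a rule $g(N_1,\dots,N_n)\to N$ with fresh
variables, and record the equations $M_l=N_l$ and $x=N$.
\end{itemize}
For each choice of rules whose equations are unifiable, apply the most
general unifier to the clause.

If the root scope $S$ has prophecy variables, every fact of every clause
has $\id{i_S,X_S}$ as an extra argument, to which the unifier also applies.
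\end{definition}

A derivation uses a single value $r$ of the extra argument, so we do not
write it, and ``derivable'' means derivable for some $r$. Only closed
instances whose constraints are true may be used.

A closed solution of the equations and constraints for $u$ gives a
session in which the action at $u$ is feasible, and every feasible action
at $u$ gives such a solution. Hence \emph{the usable closed instances of
$\RR(P_0)$ for the value $r$ are exactly those of the clauses of $\Pi_r$}.

\subsection{Exactness}

Derivability ignores the order and the number of events. We recover them
by reading the clauses forwards.

\begin{definition}
A \emph{run} is a finite sequence of distinct closed facts, with the same
value of $r$, each of which concludes a usable closed instance of a
clause whose hypotheses occur earlier. A hypothesis $\mev(p,o)$ counts as
occurring when $\ev(p,o)$ does. The \emph{log} of a run is the sequence of
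the first arguments of its $\ev$ facts.
\end{definition}

\begin{theorem}[Exactness of the clauses]\label{th:exact}
Let $P_0$ be any closed process.
\begin{enumerate}
\item Every run of $\RR(P_0)$ has the same log as some trace that satisfies
all the $\att$ facts of the run.
\item For every trace, there are an injective renaming $\varepsilon$ of its
names that fixes $E_0$ and a run of $\RR(P_0)$ whose log is the image under
$\varepsilon$ of the log of the trace. This run contains
$\att(\varepsilon M)$ whenever the trace satisfies $\att(M)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The first part holds for any
plan, because two planned steps never compete for the same input or
output. For the second part, the identifiers of the sessions of a trace
are defined in terms of each other, and we solve these equations in
rational trees.

\begin{lemma}\label{lem:der}
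Every fact of a run is derivable from $\RR(P_0)$ and the $\mev$ facts that
correspond to the events of the run. Conversely, let $\EE$ be a set of
closed $\mev$ facts, and let $F$ be a fact derivable from
$\RR(P_0)\cup\EE$ that is not an $\mev$ fact. Then $F$ occurs in a run in
which each $\ev(p,o)$ other than $F$ has $\mev(p,o)\in\EE$.
\end{lemma}
\begin{proof}
The first claim is immediate. The second is by induction on the
derivation. No hypothesis is an $\ev$ fact. Concatenate the runs for the
hypotheses of the last clause that are not $\mev$ facts. If this clause is
$H(o)\Rightarrow\offer(o)$, append $\offer(o')$ for the events $o'$ on the
path to $o$, from top to bottom. This is allowed because
$H(o')\subseteq H(o)$, and we have $\need(o')\in\EE$. Append $F$ and keep
the first occurrence of each fact.
\end{proof}

\begin{corollary}\label{cor:exact}
A name $s\in E_0$ is secret if and only if $\att(s[\,])$ is not derivable
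from $\RR(P_0)$ with its $\mev$ hypotheses deleted. A correspondence
between events, possibly injective or nested, holds for $P_0$ if and only
if it holds on the logs of all runs of $\RR(P_0)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:exact} and, for secrecy, Lemma~\ref{lem:der} with
all closed $\mev$ facts in $\EE$.
\end{proof}

\begin{example}
Two false attacks are given in~\cite[Section~5.2.2]{B08}. The first is on
the secrecy of $s$ in $(\nu d)(\out{d}{s}.\out{c}{d}\mid d(x))$. Let $u$ and
$v$ be the output and the input on $d$. The protocol clauses are
\begin{gather*}
\send(d[\,],s[\,],u[\,],z_u),\qquad \recv(d[\,],x,z_v,v[\,]),\\
\recv(d[\,],s[\,],u[\,],z_u)\Rightarrow\att(d[\,]),
\end{gather*}
where $z_u$, $x$, and $z_v$ are fixed by $r$. If $z_u\neq\adv$, then (Rl)
does not apply to the first fact. If $z_u=\adv$, the hypothesis of the
last clause can only come from (Rr), which already requires
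$\att(d[\,])$. In both cases $\att(s[\,])$ is not derivable.

The second false attack reaches the event of
$(\nu d)(\out{d}{M}\mid d(x).d(y).\mathtt{event}(e_1))$. For each $r$, our
clauses derive a single $\send$ fact on $d[\,]$. Its last argument cannot
equal the actions of both inputs, so the event is not derivable.
\end{example}

\section{Solving Algorithm}\label{sec:solve}

Resolution with free selection~\cite[Section~6]{B08} relies on most
general unifiers, so it applies to rational trees. To check the
correspondence~\eqref{eq:corr}, we add to $\RR(P_0)$ the clause
$\att(M)\Rightarrow\goal(M)$ or $\ev(M,z)\Rightarrow\goal(M)$, according to
$\alpha$, with $z$ fresh.

A selection function chooses at most one hypothesis in each clause, and
never an $\mev$ fact or a constraint. A clause is \emph{solved} when
nothing is selected. We require that a solved clause concluding $\goal$
have no hypotheses other than $\mev$ facts, constraints, and facts
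$\att(x)$ with $x$ a variable. The function $\mathsf{sel}_0$ of~\cite{B08},
which selects any other hypothesis when there is one, is suitable.
Resolution unifies the conclusion of a solved clause with the selected
hypothesis of another clause.

A \emph{saturation} is a set $\Sat$ of clauses obtained from the initial
clauses by resolution and merging of duplicate hypotheses, with the
following property. Each initial clause and each resolvent of clauses of
$\Sat$ is, after merging duplicates, a tautology or subsumed by a clause
of $\Sat$. (Subsumption uses multiset inclusion of hypotheses.)

These clauses contain no integers. The \emph{generic instance} of a
clause replaces its variables with the distinct names
$b_0[1],b_0[2],\dots$ The clause is \emph{live} when the constraints of its
generic instance are true.

\begin{theorem}\label{th:solve}
Let $\Sat$ be a saturation, finite or not. The simple
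correspondence~\eqref{eq:corr} holds for $P_0$ if and only if, for every
live solved clause $H\Rightarrow\goal(q)$ of $\Sat$, there are $j$ and
$\sigma$ such that $\sigma M_j=q$ and, for each $l$,
\begin{itemize}
\item $H$ contains $\mev(\sigma M_{jl},o)$ for some $o$, or
\item $\alpha=\ev$ and $\sigma M_{jl}=q$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:solve}. A clause that fails the test
always yields an attack, namely an execution of its generic instance. So
a finite saturation decides the correspondence.

\begin{example}
Take the clauses~\eqref{eq:ex}, the attacker clauses, and
$\att(s[\,])\Rightarrow\goal(s[\,])$, with $\mathsf{sel}_0$. Resolving (Rs)
with (Rl) gives a tautology. Resolving the second clause
of~\eqref{eq:ex} with the third gives the third again. After the
tautology (Rg) for $\kw{equal}$ is removed, there are no other resolvents.
So this set is a saturation without a solved goal clause, and $s$ is
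secret.
\end{example}

\section{Bounded Look-ahead}\label{sec:finite}

An identifier contains the inputs of its session. The names in these
inputs contain the inputs of their own sessions, and so on. In this
section, we stop after $k$ such steps and study the secrecy of a name
$s\in E_0$.

\begin{definition}
A process is \emph{plain} when all its inputs and outputs are public,
every input is under a replication, every destructor of the signature has
one rule, all else branches are $0$, and there are no events.
\end{definition}

Events can be erased without affecting secrecy. The running example
of~\cite{B08} then becomes plain.

\subsection{The Clauses of Level $k$}

Each variable $x$ has copies $x^0,\dots,x^k$. For a replication $S$ with
$X_S=x_1,\dots,x_n$, let
\[
I_S^0=i_S,\qquad I_S^{j+1}=\id{I_S^j,x_1^j,\dots,x_n^j}.
\]
If $(\nu a)$ is below inputs that bind $y_1,\dots,y_l$ and below the
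replications $S_1,\dots,S_m$, let
\[
a^j=a[y_1^j,\dots,y_l^j,I^j_{S_1},\dots,I^j_{S_m}].
\]
For $a\in E_0$, let $a^j=a[\,]$. This defines $M^j$ for each term $M$ of
$P_0$, and we write $\vec M=(M^0,\dots,M^k)$.

The set $\RR_k(P_0)$ uses finite patterns and a predicate $\att$ of arity
$k+1$. An output $\out{c}{N}$ below inputs that bind $y_1,\dots,y_l$ gives
the clause
\[
\att(\vec y_1)\wedge\dots\wedge\att(\vec y_l)\Rightarrow\att(\vec N).
\]
It is instantiated by the ordinary most general unifier, if there is
one, of the equations expressing $g(M_1^j,\dots,M_n^j)\to x^j$ for each
destructor application above the output and each $j\le k$. The clauses
(Init), (Rf), and (Rg) act componentwise, with separate variables in each
component, and (Rn) is $\att(b_0[x],\dots,b_0[x])$. Thus $\RR_0(P_0)$ is the
translation of~\cite{B08} for public channels.

We regard each use of a protocol clause in a derivation as giving closed
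values to all variables $i_S$ and $x^j$. If $S_1,\dots,S_m$ are the first
$m\geq1$ replications above the output, the value of
$(S_m,I^j_{S_1},\dots,I^j_{S_m})$ is a \emph{session of level $j$} of the
derivation. The derivation \emph{involves $n$ sessions} when it has $n$
distinct sessions of level $k$. Without nested replications, $n$ is at
most the number of uses of protocol clauses.

\begin{theorem}\label{th:level}
Let $P_0$ be plain.
\begin{enumerate}
\item If $s$ is not secret, then $\att(\vec s)$ is derivable from
$\RR_k(P_0)$ for every $k$.
\item If $\att(\vec s)$ is derivable at level $k+1$, it is derivable at
level $k$.
\item If $k\ge1$ and $\att(\vec s)$ has a derivation from $\RR_k(P_0)$ that
involves at most $k$ sessions, then $s$ is not secret.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:level}. The third part uses Moore's
argument on successive refinements of a partition~\cite{M56}. With few
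sessions, two consecutive levels distinguish the same sessions, and the
lower of them is then a plan.

\subsection{Decidability for Tagged Protocols}

Call a constructor \emph{cryptographic} when it is not a tuple, a
constant, $\kw{pk}$, or $\kw{host}$. For a plain process, being
\emph{tagged}~\cite[Definition~15]{B08} amounts to the following
conditions.
\begin{enumerate}
\item[T1.] The primitives are constants, tuples with their projections,
$\kw{equal}$, one-way functions, and those given by the rules below. Only
$\kw{getkey}$ is private.
\begin{gather*}
\kw{sdecrypt}(\kw{sencrypt}(x,y),y)\to x\\
\kw{sdecrypt}_p(\kw{sencrypt}_p(x,y,z),y)\to x\\
\kw{pdecrypt}_p(\kw{pencrypt}_p(x,\kw{pk}(y),z),y)\to x\\
\kw{checksignature}(\kw{sign}(x,y),\kw{pk}(y))\to x\\
\kw{getmessage}(\kw{sign}(x,y))\to x\qquad
\kw{getkey}(\kw{host}(x))\to x\\
\kw{nmrchecksign}(\kw{nmrsign}(x,y),\kw{pk}(y),x)\to\kw{true}
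\end{gather*}
\item[T2.] At each occurrence of a cryptographic constructor, the first
argument is a tuple that starts with a constant, its tag. Two occurrences
of the same constructor have different tags.
\item[T3.] Immediately after a decryption, $\kw{checksignature}$, or
$\kw{getmessage}$, the first component of the result is extracted by a
projection of fixed arity and compared with a tag. The third argument of
$\kw{nmrchecksign}$ is a tuple that starts with a tag.
\item[T4.] Some trace without adversary, the \emph{intended trace},
executes each point exactly once. In it, each public-key encryption uses
a key $\kw{pk}(M)$. The arguments of $\kw{pk}$ and $\kw{host}$ in it, called
\emph{long-term keys}, are not tags, and are free names or names
restricted under no input or replication.
\end{enumerate}

\begin{theorem}\label{th:dec}
Given a plain tagged protocol $P_0$, a name $s\in E_0$, and $k\geq0$, it is
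decidable whether $\att(\vec s)$ is derivable from $\RR_k(P_0)$.
\end{theorem}

The proof, in Appendix~\ref{app:dec}, uses the values of the intended
trace as types. At a fixed level, each type has finitely many patterns
once the variables $i_S$ are set to $0$. We show that these patterns
suffice.

\subsection{Strictness}

Say that level $k$ \emph{proves} a protocol when $\att(\vec s)$ is not
derivable at level $k$.

\begin{theorem}\label{th:strict}
For every $m\ge1$, some plain tagged protocol is proved by level $m$ and
not by level $m-1$. Some plain protocol keeps $s$ secret and is proved by
no level.
\end{theorem}

In the protocols of Appendix~\ref{app:strict}, each session links its
nonce to one value of the adversary's choice. Secrecy holds because two
chains of links with the same start have the same end. Level $k$ sees this
only for chains of length at most $k$.

\section{Conclusion}

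Reusable clauses do not by themselves cause false attacks. These attacks
appear when two incompatible uses of a clause are attributed to one
session, and they disappear when the identifier of a session determines
all its choices. The price is unification over rational trees, with no
guarantee of termination. For secrecy in plain tagged protocols, bounded
look-ahead gives infinitely many decidable abstractions between that
of~\cite{B08} and the exact one. It remains to find out how often the exact
clauses saturate on protocols of practical size.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The theorem follows from Lemma~\ref{lem:open} and the next two lemmas,
since the runs of $\RR(P_0)$ are the runs of the plans $\Pi_r$.

\begin{lemma}\label{lem:exec}
Every run of the clauses of a plan has the same log as an open trace whose
final $K$ contains each $p$ such that $\att(p)$ is in the run.
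\end{lemma}
\begin{proof}
We build an open trace in which each process is attached to a feasible
action $o$ and is the subprocess of $P_0$ at the point of $o$, with
$\rho_o$ applied to its free names and variables. An action is
\emph{reached} once its process has appeared. An action other than a
replication is \emph{done} once its process has been reduced. We only take
steps that obey the plan, in the following sense.
\begin{itemize}
\item A replication $S$ in session $\lambda$ spawns at most one copy for
each child of $\lambda$ of scope $S$.
\item A restriction $(\nu a)$ in session $\lambda$ creates $\lambda(a)$.
\item A destructor application moves to a feasible action, with the value
that this action gives to its variable, if any.
\item An input receives its planned value.
\item A general action communicates with its planned partner, by (Send) or
(Listen) if this partner is $\adv$. A public action uses (Send) or (Listen).
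\end{itemize}
Each action except the first has a unique predecessor, so it is reached
at most once. Therefore $\lambda(a)$ is fresh when it is created: no other
restriction creates this pattern, and (New) will only create names
$b_0[p]$.

We treat the facts of the run in order, and maintain three properties of
the facts treated so far.
\begin{enumerate}
\item[(a)] For each $\att(p)$, we have $p\in K$.
\item[(b)] Each $\send(\_,\_,o,\_)$ or $\recv(\_,\_,\_,o)$ with $o\ne\adv$ is
the offer of $o$, and $o$ is reached.
\item[(c)] The events done are the actions $o$ of the facts $\ev(p,o)$, in
the same order.
\end{enumerate}
Note that the attacker clauses conclude $\send$ only with third argument
$\adv$, and $\recv$ only with fourth argument $\adv$. No offer has these
forms.

\emph{Protocol clauses.} Let the next fact come from
$H(o)\Rightarrow\offer(o)$. We first reach $o$ by going down its path. Let
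$o'$ be a reached action of the path whose successor towards $o$ is not
reached. Then $o'$ is a replication or is not done. Indeed, reducing a
parallel composition reaches both sides, and at most one branch of a
destructor application is feasible. We reduce $o'$ as follows.
\begin{itemize}
\item A parallel composition, replication, restriction, or public output can
always be reduced. A destructor application can be reduced towards $o$
because $o$ is feasible.
\item If $o'$ is a public input, $\need(o')$ has been treated. By (a), its
planned value is in $K$, and we use (Send).
\item The action $o'$ is not an event, since otherwise $\offer(o')$ would have
been treated and $o'$ would be done by (c).
\item Let $o'$ be a general output. Then $\need(o')=\recv(p,q,o',z)$ has been
treated, where $p$, $q$, and $z$ are the channel, message, and planned
partner of $o'$. If $z=\adv$, this fact comes from (Rr), so $p\in K$ and we
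use (Listen). Otherwise, by (b), $z$ is a reached input with channel $p$,
planned value $q$, and planned partner $o'$. It can only communicate with
$o'$, which is not done, so $z$ is not done either. We let the two actions
communicate.
\item Let $o'$ be a general input, with $\need(o')=\send(p,q,z,o')$. If
$z=\adv$, this fact comes from (Rs), so $p,q\in K$ and we use (Send).
Otherwise $z$ is a reached output of $q$ on $p$ with planned partner $o'$.
As before it is not done, and the two actions communicate.
\end{itemize}
These steps obey the plan and execute no event. Now $o$ is reached. If it
is a general action, (b) holds. If it is a public output, we use (Listen)
unless $o$ is already done, and its message is in $K$ in both cases. If it
is an event, it is not done, by (c) and because the facts of a run are
distinct; we execute it.

\emph{Attacker clauses.} For (Init), (Rs), and (Rr) there is nothing to do.
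For (Rn), (Rf), and (Rg), we use (New) or (Apply), unless the result is
already in $K$. For (Rl), we have $p\in K$ and a treated fact
$\send(p,q,z,\adv)$. If $z=\adv$, this fact comes from (Rs), so $q\in K$.
Otherwise $z$ is a reached output of $q$ on $p$ with planned partner
$\adv$. It has been done by (Listen), or we do it now.
\end{proof}

\begin{lemma}\label{lem:label}
Consider an open trace without direct communication on a channel of
$\Init$. There are an injective renaming $\varepsilon$ that fixes $E_0$, an
identifier $r$, and a run of $\Pi_r$ whose log is the image of the log of
the open trace and which contains $\att(\varepsilon M)$ for all $M$ in the
final $K$.
\end{lemma}
\begin{proof}
The sessions of the trace are the initial process and the copies spawned
by replications. Number them, and take an unknown $\iota_n$ for session
$n$. Let $w_n$ be the sequence of the unknowns of its ancestors and of
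itself, from the outermost one, omitting the root session. Each point is
visited at most once in each session.

Let $\varepsilon$ map the name created by $(\nu a)$ in session $n$ to
$a[w_n]$, and the $l$-th name created by (New) to $b_0[l]$. Represent the
visit of point $u$ in session $n$ by $u[w_n]$. For a session $n$ whose scope
has prophecy variables $x_1,\dots,x_m$, write the equation
\[
\iota_n=\id{n,q_1,\dots,q_m}.
\]
If $x_l$ is bound to a term $M$ in this session, $q_l=\varepsilon M$. If
$x_l=z_u$ and $u$ communicates in this session, $q_l$ represents its
partner, or is $\adv$ for (Send) and (Listen). Otherwise $q_l=0$.

This finite system has a rational solution. Substitute it everywhere, and
let $r$ be the identifier of the root session. Since $\iota_n$ starts with
$n$, distinct sessions of the trace become distinct sessions of $\Pi_r$,
and $\varepsilon$ is injective. So $\varepsilon$ preserves the results and the
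failures of destructors. Hence each visit is a feasible action $o$, and
$\rho_o$ gives the images under $\varepsilon$ of the values in the trace.

We start the run with the facts (Init) and follow the trace, skipping any
fact that is already present. We maintain that the run contains
$\att(\varepsilon M)$ for $M\in K$, and the need of each action that is done.
The latter allows us to append the offer of any reached action.
\begin{itemize}
\item For (New) and (Apply), use (Rn), (Rf), or (Rg).
\item For an event or a public output, append its offer. For a public
input, the need is already present.
\item For (Send) at a general input, obtain its need by (Rs).
\item For (Listen) at a general output, append its offer, obtain its need
by (Rr), and obtain the message by (Rl).
\item A direct communication involves two general actions. Append both
offers. The offer of each is the need of the other.
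\end{itemize}
Other steps add no fact. Distinct executions of events have distinct
actions, so none is skipped and the logs agree.
\end{proof}

\section{Correctness of the Solving Algorithm}\label{app:solve}

\begin{lemma}\label{lem:sat}
Let $\EE$ be a set of closed $\mev$ facts. A closed fact is derivable from
the initial clauses and $\EE$ if and only if it is derivable from the
solved clauses of $\Sat$ and $\EE$.
\end{lemma}
\begin{proof}
This is the argument of~\cite[Lemma~2]{B08}. Resolution and merging of
duplicates derive no new facts. Conversely, a node of a derivation that
uses a subsumed clause can use the subsuming clause, and a node that uses
a tautology can be replaced with one of its children. Neither change, nor
the merging of duplicates, adds nodes. So the fact has a derivation from
$\Sat\cup\EE$, and we take one with the fewest nodes.

Suppose that it has an unsolved node, and choose one without unsolved
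descendants. Its selected hypothesis is not an $\mev$ fact, so a solved
clause concludes it. The two nodes together form a closed instance of the
resolvent. This resolvent is a tautology or is subsumed in $\Sat$, which
gives a smaller derivation, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solve}]
For a given clause, let $\gamma$ be the substitution of its generic
instance, and let $\delta$ replace each subtree $\gamma x$ with $x$. As the
clause contains no integers, $\delta\gamma p=p$ for each of its patterns
$p$. Moreover, $\delta$ commutes with constructors and fixes the names of
$E_0$. So a rule that applies to $\gamma p_1,\dots,\gamma p_n$ applies to
$p_1,\dots,p_n$ and to all their instances. Hence a clause that has a usable
closed instance is live.

Suppose that the test succeeds, and take a trace that satisfies
$\alpha(M')$ for an instance $M'$ of $M$. After the renaming of
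Theorem~\ref{th:exact}, Lemma~\ref{lem:der} shows that $\goal(M')$ is
derivable with a set $\EE$ whose events are all in the log. By
Lemma~\ref{lem:sat}, there is a solved clause $H\Rightarrow\goal(q)$ with a
usable instance $\theta$ such that $\theta q=M'$ and the $\mev$ facts of
$\theta H$ are in $\EE$. This clause is live, so the test gives $j$ and
$\sigma$. Then $\theta\sigma M_j=M'$ and each $\theta\sigma M_{jl}$ is in the
log. On the variables of these terms, $\theta\sigma$ takes as values
subterms of $M'$ or of the log. So it is the required substitution.

Conversely, suppose that the correspondence holds, and let
$H\Rightarrow\goal(q)$ be live and solved. Let $\EE$ consist of the $\mev$
facts of $\gamma H$. The other facts of $\gamma H$ follow from (Rn), so
$\goal(\gamma q)$ is derivable from the initial clauses and $\EE$. Thus
$\gamma q$ is an instance of $M$, and $\att(\gamma q)$ or some
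$\ev(\gamma q,o)$ is derivable, according to $\alpha$. By
Lemma~\ref{lem:der} and Theorem~\ref{th:exact}, some trace satisfies
$\alpha(\gamma q)$ and logs only events of $\EE$ and, if $\alpha=\ev$, the
event $\gamma q$. The correspondence gives $j$ and $\sigma'$ for this
trace. The substitution $x\mapsto\delta(\sigma'x)$ passes the test.
\end{proof}

\section{Proof of Theorem~\ref{th:level}}\label{app:level}

\emph{Part 1.} Take an open trace with $s\in K$ and without direct
communication, and number its sessions. We define a map $\varepsilon^j$
from its terms to finite patterns, commuting with constructors. It fixes
$E_0$ and maps the $l$-th name created by (New) to $b_0[l]$. In session $n$
of scope $S$, give $i_S$ the value $n$. Give $x^j$ the value
$\varepsilon^jM$ if $x$ is bound to $M$ in this session, and $0$ if $x$ is
never bound. Let $\varepsilon^j$ map the name created by $(\nu a)$ to the
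value of $a^j$.

This definition is by induction on $j$ and then on the time of creation.
Indeed, the identifiers in $a^j$ use only lower levels, and its other
arguments were received before the name was created. The maps
$\varepsilon^j$ preserve successful destructor applications, so each
executed output gives an instance of its clause. By induction on the
trace, $\att(\varepsilon^0M,\dots,\varepsilon^kM)$ is derivable for all
$M\in K$.

\emph{Part 2.} Delete the last component of every fact. The other
components do not use the variables $x^{k+1}$.

\emph{Part 3.} Let $n_j$ be the number of sessions of level $j$ of the
derivation. As $I^j_S$ is the first component of $I_S^{j+1}$, each session
of level $j+1$ determines one of level $j$, and this map is onto. So
$n_0\le\dots\le n_k\le k$. These $k+1$ numbers are all zero or all
positive. Hence $n_j=n_{j+1}$ for some $j<k$, and the map is a bijection
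for this $j$.

A session $\lambda$ of level $j$ and scope $S$ therefore determines the
value of $I_S^{j+1}$, and so the value of $x^j$ for each $x\in X_S$. Call
this value $\lambda(x)$. We form a plan from these sessions and a root
session, which has no prophecy variables. Let $\lambda(a)$ be the value of
$a^j$, which depends only on $\lambda$ and its ancestors. Let $\lambda(u)$
be $u$ applied to the identifiers of $\lambda$. Both contain these
identifiers, so they differ for distinct sessions.

Component $j$ of each clause instance in the derivation is an instance of
a clause of this plan. The actions concerned are feasible because the
equations of level $j$ hold. Listing these components from the leaves up,
without repetitions, gives a run that contains $\att(s[\,])$. By
Lemmas~\ref{lem:exec} and~\ref{lem:open}, $s$ is not secret. (If a derivation
of level $0$ involves no session, the same argument applies to the plan
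that has only the root session.) \qed

\section{Proof of Theorem~\ref{th:dec}}\label{app:dec}

\paragraph{Types}
Each variable, name, and term $M$ of $P_0$ has one value in the intended
trace, where we write $a$ for the name created by $(\nu a)$. Let $\tau(M)$
be this value with each long-term key replaced with a new symbol $\kappa$,
and define $\tau(a)$ in the same way for $a\in E_0$. The \emph{types} are
the subterms of all these $\tau(M)$. There are finitely many.

The \emph{head} of a type or pattern is its root symbol, with two
exceptions. Long-term keys have head $\kappa$. If $f$ is cryptographic,
$f(p,\dots)$ has head $(f,n,\kw{ct})$ when $p$ is an $n$-tuple that starts
with the tag $\kw{ct}$, and has no head otherwise. (Tuples of different
arities have different root symbols.) A pattern \emph{fits} a type when
they have the same head.

\emph{A type other than a tuple is determined by its head.} For $\kw{pk}$
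and $\kw{host}$, the argument is $\kappa$ by T4. A cryptographic subterm in
the intended trace was built at an occurrence of its constructor in $P_0$,
since destructors return subterms or $\kw{true}$. This occurrence is
determined by the head (T2) and has one value (T4).

\paragraph{Retraction}
For a closed finite pattern $p$, a type $\tau$, and $j\le k$, define
$[p]^j_\tau$ as follows. If $p$ does not fit $\tau$, it is $b_0[0]$.
Otherwise,
\begin{align*}
[f(p_1,\dots,p_n)]^j_{f(\tau_1,\dots,\tau_n)}
 &=f([p_1]^j_{\tau_1},\dots,[p_n]^j_{\tau_n}),\\
[a[p_1,\dots,p_l,\iota_1,\dots,\iota_m]]^j_\tau
 &=a\bigl[[p_1]^j_{\tau(y_1)},\dots,[p_l]^j_{\tau(y_l)},
 [\iota_1]^j_{S_1},\dots,[\iota_m]^j_{S_m}\bigr],
\end{align*}
where $y_1,\dots,y_l$ and $S_1,\dots,S_m$ are as in the definition of $a^j$.
For $X_S=x_1,\dots,x_n$, let
\[
[\id{\iota,q_1,\dots,q_n}]^{j+1}_S
=\id{[\iota]^j_S,[q_1]^j_{\tau(x_1)},\dots,[q_n]^j_{\tau(x_n)}},
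\]
and let $[\iota]^j_S=0$ in all other cases.

The range of $[\cdot]^j_\tau$ lies in a computable finite set. This is shown
by induction on $j$, then on the latest creation time in the intended trace
of a name of $\tau$, then on the size of $\tau$. Indeed, identifiers lower
the level, the types $\tau(y_1),\dots,\tau(y_l)$ contain only names created
before $a$, and long-term keys have no arguments. Let $B$ be the union of
these finite sets. Let $D$ be the set of $t\in B^{k+1}$ such that $\att(t)$
has a derivation whose facts all have their arguments in $B$. The set $D$
is computable as a least fixpoint. It suffices to show that $\vec s\in D$
whenever $\att(\vec s)$ is derivable.

\paragraph{The invariant}
A $(k+1)$-tuple of closed patterns is \emph{aligned} when it is built by
applying constructors componentwise to tuples of name patterns that have
the same root symbol. We treat it as one term whose leaves are these
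tuples. All its components have the same head, if any. We write $[t]_\tau$
for $([t^0]^0_\tau,\dots,[t^k]^k_\tau)$. A destructor rule applies to all
components of aligned arguments exactly when it applies to them as terms,
and the result is then aligned. By induction, all derivable tuples are
aligned, and so are the values of the variables bound above the output in
each use of a protocol clause.

We define two properties of an aligned $t$ by induction on its size. If
$t$ fits $\tau$, it is \emph{$\tau$-good} when it is a leaf, or when each of
its arguments is good for the corresponding argument of $\tau$. Next, $t$
is \emph{known} when
\begin{enumerate}
\item[(i)] it is a leaf with root $b_0$, or
\item[(ii)] it is a public constructor applied to known terms, or
\item[(iii)] it fits a type $\tau$ that is not a tuple, it is $\tau$-good, and
$[t]_\tau\in D$.
\end{enumerate}
Finally, if $t$ does not fit $\tau$, it is $\tau$-good when it is known.

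\begin{lemma}\label{lem:known}
For every type $\tau$, an aligned $t$ is known if and only if it is
$\tau$-good and $[t]_\tau\in D$.
\end{lemma}
\begin{proof}
We use induction on $t$. If $t$ does not fit $\tau$, then $[t]_\tau\in D$ by
(Rn), and the claim is the definition of goodness. Assume that $t$ fits
$\tau$.

Let $t$ be known. Case (i) is impossible. In case (ii), apply the induction
hypothesis to the arguments and use (Rf). In case (iii), $\tau$ is the only
type that $t$ fits.

Conversely, if $\tau$ is not a tuple, (iii) applies. If it is a tuple, the
projections put the retractions of the arguments of $t$ in $D$. These
arguments are known by the induction hypothesis, and (ii) applies.
\end{proof}

\begin{lemma}\label{lem:allknown}
If $\att(t)$ is derivable from $\RR_k(P_0)$, then $t$ is known.
\end{lemma}
\begin{proof}
We use induction on the derivation. The cases (Rn), (Rf), and (Init) follow
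from (i), (ii), and (iii) respectively.

\emph{Clause (Rg).} The claim is clear for $\kw{equal}$ and
$\kw{nmrchecksign}$. The other public destructors return an argument of
their first argument $t'$. If $t'$ is known by (ii), we are done. Otherwise
$t'=f(t,t_2,\dots)$ is a ciphertext or a signature, known by (iii) for a type
$f(\tau_1,\tau_2,\dots)$. Then $t$ is $\tau_1$-good, so by
Lemma~\ref{lem:known} it is enough to extract $[t]_{\tau_1}$ from the
retraction of $t'$, which is in $D$.

For a signature, use $\kw{getmessage}$. For a shared-key encryption, $t_2$ is
known, so the key $[t_2]_{\tau_2}$ is in $D$. For a public-key encryption,
$t_2=\kw{pk}(t_3)$ with $t_3$ known, and $\tau_2=\kw{pk}(\kappa)$ by T4. So
$[t_2]_{\tau_2}=\kw{pk}([t_3]_\kappa)$ with $[t_3]_\kappa\in D$.

\emph{Protocol clause.} Let $\theta$ give the values of the variables in a
use of the clause of $\out{c}{N}$. Define $\theta'i_S=0$ and
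$\theta'x^j=[\theta x^j]^j_{\tau(x)}$. By the definition of the retraction,
$\theta'a^j=[\theta a^j]^j_{\tau(a)}$. By T2, the value of each constructor
application of $P_0$ fits its type. Hence
\begin{equation}\label{eq:commute}
\theta'M^j=[\theta M^j]^j_{\tau(M)}\quad\text{for each term $M$ of $P_0$.}
\end{equation}
For the same reason, $\theta\vec M$ is $\tau(M)$-good as soon as
$\theta\vec x$ is $\tau(x)$-good for each variable $x$ of $M$.

We go down the path to the output. We show that each bound variable has a
good value and that $\theta'$ satisfies the destructor equations. For an
input of $y$, the term $\theta\vec y$ is known by the induction hypothesis.
So it is $\tau(y)$-good and $\theta'\vec y\in D$.

Consider $\kw{let}\ x=g(M_1,\dots,M_n)$, with rule $g(N_1,\dots,N_n)\to N_0$.
The rule matches the terms $\theta\vec M_l$ by a substitution $\mu$. It
also matches the types $\tau(M_l)$ by a substitution $\eta$, because it
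succeeds in the intended trace. For each non-variable subterm $N'$ of
$N_1,\dots,N_n$, the term $\mu N'$ fits $\eta N'$. For tuples, $\kw{pk}$, and
$\kw{host}$, this only says that the root symbols agree. For a
cryptographic constructor, it follows from T3: the tag test lies above the
output, and both $\theta$ and the intended trace pass it.

It follows that $[\mu N_l]_{\eta N_l}=\mu'N_l$, where
$\mu'y=[\mu y]_{\eta y}$. By~\eqref{eq:commute}, the rule applies to the
terms $\theta'\vec M_l$. As $N_0$ is a variable or $\kw{true}$, its result
$\mu'N_0$ is $\theta'\vec x$. Also, $\theta\vec x$ is $\kw{true}$, or is
reached from a good argument through subterms that fit their types. So it
is $\tau(x)$-good.

Thus $\theta'$ gives an instance of the clause whose hypotheses are in $D$
and whose conclusion is $[\theta\vec N]_{\tau(N)}$. This conclusion is
therefore in $D$. Since $\theta\vec N$ is $\tau(N)$-good, it is known by
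Lemma~\ref{lem:known}.
\end{proof}

If $\att(\vec s)$ is derivable, Lemmas~\ref{lem:allknown}
and~\ref{lem:known} give $\vec s=[\vec s\,]_{\tau(s)}\in D$. This proves
Theorem~\ref{th:dec}. \qed

\section{Proof of Theorem~\ref{th:strict}}\label{app:strict}

Let $\Init=\{c\}$. We use tuples, shared-key and public-key encryption, and
distinct public tags $\kw{ct},\kw{ct}',\ell_l,w_l$. Write
\[
L_l(x,y)=\kw{sencrypt}((\ell_l,x,y),d),\qquad
W_l(x,y)=\kw{sencrypt}((w_l,x,y),d).
\]
An input of such a pattern abbreviates an input followed by a decryption,
the tag test, projections, and an equality test for each component marked
$=$. The roles are
\begin{align*}
A_1&=(\nu n_1)\,\out{c}{n_1}.\,c(x).\,
 \kw{let}\ ({=}\kw{ct},y)=\kw{pdecrypt}_p(x,\kw{sk})\ \kw{in}\
 \out{c}{L_1(n_1,y)}\\
A_l&=(\nu n_l)\,\out{c}{n_l}.\,c(y).\,\out{c}{L_l(n_l,y)}
 \qquad(2\le l\le m)\\
B_l&=c(W_l(y,y')).\,c(L_l({=}y,z)).\,c(L_l({=}y',z')).\\
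 &\qquad\out{c}{W_{l-1}(z,z')}\qquad(1\le l\le m)\\
\kw{Start}&=c(y).\,\out{c}{W_m(y,y)}\\
\kw{End}&=c(W_0({=}e,y)).\,\out{c}{\kw{sencrypt}((\kw{ct}',s),y)}.
\end{align*}
The process $P_m$ creates names $d,e,\kw{sk},r_0$. It then runs in parallel
a replication of each role, an output of $\kw{pk}(\kw{sk})$, and an output
of $C=\kw{pencrypt}_p((\kw{ct},e),\kw{pk}(\kw{sk}),r_0)$.

\paragraph{$P_m$ is plain and tagged}
To obtain T4, we add a replicated relay, as in~\cite[Section~8.1]{B08}. It
receives every output. It forwards $C$ to $A_1$, $n_{l-1}$ to $A_l$, and $n_m$
to $\kw{Start}$. For $l=m,\dots,1$, it forwards the message $W_l$ and two
copies of the message $L_l$ to $B_l$. It then forwards $W_0(e,e)$ to
$\kw{End}$ and receives the answer. This executes each point once. The relay
only repeats its inputs, so its clauses are tautologies and we ignore it.
The other conditions hold by inspection.

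\paragraph{Level $m$ proves $P_m$}
Derivable tuples are aligned, as in Appendix~\ref{app:dec}. Call the
conclusion of a protocol clause in a derivation an \emph{output}. We prove
three claims together, by induction on derivations.
\begin{enumerate}
\item Each derivable term is built by public constructors from $c$, names
of the adversary, and outputs.
\item Each output is a nonce $n_l$, the key $\kw{pk}(\kw{sk})$, the ciphertext
$C$, or a ciphertext under $d$ or $e$.
\item In each output $W_l(y,y')$, the components $y^l$ and $y'^l$ are equal.
\end{enumerate}
By Claims 1 and 2, none of $d,e,\kw{sk},s$ is derivable. So the adversary
cannot decrypt an output, which preserves Claim~1, and each derivable
ciphertext under $d$ is an output.

Claim~3 is clear for $\kw{Start}$. In an output $L_l(n,z)$, the component
$n^l$ contains component $l-1$ of the input of $A_l$, which determines
$z^{l-1}$. So $B_l$ preserves Claim~3. In $\kw{End}$, Claim~3 gives
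$y^0=e[\,]$. By alignment $y$ is $e$ in all components, which preserves
Claim~2.

\paragraph{Level $m-1$ does not prove $P_m$}
Set all variables $i_S$ to $0$, and let $b$ be a name of the adversary. Use
$A_1$ once with the input $C$ and once with
$\kw{pencrypt}_p((\kw{ct},b),\kw{pk}(\kw{sk}),b)$. This derives nonces
$t_1,t_1'$, which agree in component $0$, as well as $L_1(t_1,e)$ and
$L_1(t_1',b)$. For $l=2,\dots,m$, use $A_l$ with the inputs $t_{l-1}$ and
$t'_{l-1}$. This derives nonces $t_l,t_l'$ as well as $L_l(t_l,t_{l-1})$ and
$L_l(t'_l,t'_{l-1})$.

Component $j$ of a nonce depends only on the components below $j$ of the
input. By induction, $t_l$ and $t_l'$ agree in the components below $l$. At
level $m-1$, we thus have $t_m=t_m'$, so $\kw{Start}$ gives $W_m(t_m,t_m')$.
The roles $B_m,\dots,B_1$ then give $W_0(e,b)$, and $\kw{End}$ encrypts $s$
under $b$. So $\att(\vec s)$ is derivable.

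\paragraph{A protocol that no level proves}
Let $P_\infty$ be $P_2$ with the additional replicated role
$c(W_1(y,y')).\,\out{c}{W_2(y,y')}$. This process is plain. At level $k$, build
two chains of length $k+2$ as above, using $A_2$ for all links after the
first. Their last nonces are equal. Alternating $B_2$ and the new role, and
finishing with $B_1$, we derive $W_0(e,b)$ and then $\att(\vec s)$.

In the exact clauses $\RR(P_\infty)$, the nonce $n$ of an output $L_l(n,z)$
contains the input of its session, so it determines $z$. The induction
above then goes through with Claim~3 replaced with $y=y'$. Hence
$\att(s[\,])$ is not derivable, and $s$ is secret by
Corollary~\ref{cor:exact}. \qed

\end{document}
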